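# High-Precision Solution of Closed Fixed-Rate Queueing Networks, with a Near-Optimal Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihoods and mean performance measures of a closed product-form queueing network are obtained from its normalizing constant. Consider a network with $K$ fixed-rate single-server nodes, any number of infinite servers, $R$ classes and $N$ jobs, and let $H=\min(K,R)$. Classical exact methods take about $N^H$ operations. Asymptotic methods avoid this cost, but do not deliver a prescribed accuracy. We show that the population can be replaced by the number of digits required. A deterministic algorithm returns $b$ correct bits in time $C_H\,b^H(b+L)^{O(1)}$, where $L$ is the input length with populations in binary and $C_H$ depends only on $H$. It needs no condition on the load or on the rational demands. We then assume the Strong Exponential Time Hypothesis (SETH) and prove that the exponent $H$ is optimal up to an additive constant, among algorithms of bounded degree in $L$. This holds separately for fixed $K$ and for fixed $R$. It also applies to the exponent of $N$ in convolution, mean-value analysis and RECAL. Both results extend to the volume of a polytope defined by $H$ equations in nonnegative variables.

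## 1 Introduction

Fitting a queueing model to monitoring data requires many likelihood evaluations, each accurate enough to guide the search. In a closed product-form network [BCMP75], the expensive part of the likelihood is the normalizing constant $G$ of the state probabilities. Throughputs and mean queue lengths are ratios of such constants.

Work on $G$ has followed two lines. Exact algorithms [RK75, RL80, CG86] apply to every model, but their cost is a power of the population, with exponent about the number of classes or of nodes. Asymptotic expansions [MM84, KT92] have no such cost, but their error is dictated by the model. Casale [Cas17] contributes to both lines, with explicit sums of about $N^R$ and $N^K$ terms and a Laplace expansion over the simplex. Two questions remain. Can any prescribed accuracy be reached, on every model, without paying a power of $N$? Can the exponent $H=\min(K,R)$ of the exact methods be lowered?

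We answer both for networks of fixed-rate single servers and infinite servers.

- **The population can be replaced by the precision.** We compute $b$ bits of $G$ deterministically in time $C_H\,b^H(b+L)^{O(1)}$ (Theorem 1). Thus, for a fixed number of classes or of nodes, relative error $\varepsilon$ takes time polynomial in $\log(1/\varepsilon)$, $\log N$ and the remaining input.
- **Under SETH, the exponent cannot be lowered by more than an additive constant.** This holds for algorithms of bounded degree in the input length, both for $b$-bit approximation and for exact solution (Theorem 3).

With few nodes, the algorithm expands the integrand around the stationary point of [Cas17], using a number of self-looping jobs proportional to $b$. With few classes, it retains $O_H(b)$ dominant factors of a transform, compresses the others into a rational function, and inverts the result exactly. The lower bound packs a Boolean assignment into about $H$ integers, so that every clause can be checked through one linear form of nearly minimal range.

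Section 2 defines the model and reviews earlier methods. Section 3 develops the algorithm, Section 4 proves the lower bound, and Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2 Background

### 2.1 Notation

The network has $K\ge1$ single-server nodes with fixed service rates, and $R$ classes. Class $r$ has $N_r\ge1$ jobs, demand $\theta_{kr}\ge0$ at node $k$, and total demand $\sigma_r\ge0$ at the infinite servers. Demands are rational, and each class has at least one positive demand. Put
$$N=\sum_rN_r,\qquad \theta_k=(\theta_{k1},\dots,\theta_{kR}),\qquad \ell_r(y)=\sigma_r+\sum_k\theta_{kr}y_k.$$
We use the integral form [MM84] and the generating function [RK75]:
$$G=\frac1{N_1!\cdots N_R!}\int_{\mathbb R_+^K}e^{-\sum_ky_k}\prod_r\ell_r(y)^{N_r}\,dy,\tag{1}$$
$$G=[z_1^{N_1}\cdots z_R^{N_R}]\;e^{\sigma\cdot z}\prod_k(1-\theta_k\cdot z)^{-1}.\tag{2}$$
When $\sigma=0$, there is also an integral over the unit simplex [Cas17, Theorem 1]:
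$$G=\frac{(N+K-1)!}{N_1!\cdots N_R!}\int_{\Delta_K}\prod_r\ell_r(u)^{N_r}\,du.\tag{3}$$
These are polynomial identities in the demands, so they also define $G$ for complex demands.

Let $L$ be the binary length of the input. To compute a positive quantity *to $b$ bits* means to return its logarithm with additive error at most $2^{-b}$. The letter $c$ denotes absolute constants, and $C$ denotes effectively computable constants depending only on $H$. Both may change between occurrences.

### 2.2 Computational methods: state of the art

#### 2.2.1 Exact methods

Convolution [RK75] and mean-value analysis [RL80] take about $N^R$ operations, and RECAL [CG86] about $N^K$. The sums in [Cas17] attain the same exponents with little memory. Residue formulas appear in [BM93]. The method of moments [Cas11] is nearly quadratic in $N$, but solves linear systems whose size is combinatorial in $K$ and $R$.

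On the negative side, integrating a general polynomial over a simplex is NP-hard [BBD+11], and a version of (3) with general Dirichlet weights is #P-hard [Mae20]. These hardness results let the dimension grow and do not determine the exponent for fixed $K$ or $R$.

#### 2.2.2 Approximate methods

Transform inversion [CLW95] and importance sampling [RTW94] offer adjustable accuracy. Markov chain methods are studied in [CO98], and give a randomized approximation scheme for single-class networks [KM08]. Randomized log-concave integration [LV06] also applies to (1). The guarantees of these sampling methods are polynomial in $1/\varepsilon$, and hence exponential in $b$.

For a polytope with $H$ equations, Barvinok and Rudelson [BR21] give a deterministic volume estimate within a factor $c^H$. We know of no earlier algorithm for $G$ that runs in time polynomial in $b$ and $L$ for fixed $R$ or for fixed $K$.

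#### 2.2.3 Asymptotic expansions

Expansions are available under normal usage [MM84] and under a growing number of nodes [KT92]. The logistic expansion [Cas17] is proved for a perturbed network, in which $\epsilon N$ jobs loop forever at each node and $\epsilon>0$ is fixed.

### 2.3 Motivating example

Take one class and two nodes with unit demands, so that $G=N+1$. At $\epsilon=0$ the logistic expansion has stationary point $(1/2,1/2)$ and Hessian $1/2$. It returns $(N+1)\sqrt\pi/2$, an error of about 11% for every $N$. A large population therefore does not by itself make the expansion accurate for the original network. We shall use self-looping jobs only to choose coordinates, leaving the integral unchanged.

## 3 Solution to arbitrary precision

**Theorem 1.** *A deterministic algorithm computes the normalizing constant of any network of §2.1 to $b$ bits in at most $C\,b^H(b+L)^c$ bit operations, where $H=\min(K,R)$.*

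We treat $H=K$ in §3.2, and $H=R$ in §§3.3–3.4.

### 3.1 Preliminaries

Both cases start from an approximate stationary point.

**Lemma 1.** *Let $\nu,n_1,\dots,n_R$ be positive integers and let $0<\tau\le1$ be rational. In time polynomial in $L$ and their binary lengths, one can find a rational $\hat y>0$ such that the numbers*
$$\nu_k=\hat y_k\Bigl(1-\sum_r\frac{n_r\theta_{kr}}{\ell_r(\hat y)}\Bigr)$$
*satisfy $|\nu_k-\nu|\le\tau$ for all $k$.*

We also need two operations on dense polynomials.

**Lemma 2.** *On a polynomial of degree at most $n$ in $d\le H$ variables, each of the following takes $Cn^{d+1}$ arithmetic operations:*

1. *multiplying by a given univariate power series in a linear form, and truncating at degree $n$;*
2. *substituting an affine form for one variable.*

*After $j$ such operations with rational data, coefficient lengths are at most $C$ times a fixed polynomial in $j$, $n$ and the length of the data.*

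Finally, given a rational positive definite matrix $S$, we can compute a rational matrix $T$ with
$$|Tx|^2\le x^TSx\le4|Tx|^2.\tag{4}$$
It suffices to factor $S=U^TDU$ and round the diagonal entries of $D$ down to powers of four.

### 3.2 Models with few nodes

*Proof of Theorem 1 for $H=K$.* Apply Lemma 1 with $\nu=2(b+K+3)$, $n_r=N_r$ and $\tau=1$, so that $\nu/2\le\nu_k\le2\nu$. Substitute $y_k=\hat y_k(1+x_k)$ in (1), and set
$$\lambda_r(x)=\sum_k\frac{\theta_{kr}\hat y_k}{\ell_r(\hat y)}\,x_k.$$
The coefficients of $\lambda_r$ are nonnegative and sum to at most one. We obtain
$$G=I\,\prod_k\hat y_ke^{-\hat y_k}\prod_r\frac{\ell_r(\hat y)^{N_r}}{N_r!},\qquad I=\int_{x\ge-1}f(x)\,dx,\tag{5}$$
where
$$f(x)=e^{-\sum_k\nu_kx_k}\prod_r\Bigl((1+\lambda_r(x))e^{-\lambda_r(x)}\Bigr)^{N_r}.$$
On $\mathbb C^K$ define the norm
$$\|x\|^2=|x|^2+\frac1\nu\sum_rN_r|\lambda_r(x)|^2.$$
In this norm, $f$ satisfies three estimates that do not involve the populations.

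*Growth.* Since $|1+\lambda|^2\le e^{2\operatorname{Re}\lambda+|\lambda|^2}$,
$$|f(x)|\le\exp\bigl(2\nu\sqrt K\,\|x\|+\nu\|x\|^2/2\bigr),\qquad x\in\mathbb C^K.\tag{6}$$

*Lower bound.* For real $x$ with $\|x\|\le1/2$ we have $|\lambda_r|\le1/2$, so $\log(1+\lambda_r)-\lambda_r\ge-\lambda_r^2$. Hence
$$I\ge e^{-2\nu\sqrt K}\operatorname{vol}\{x\in\mathbb R^K:\|x\|\le1/2\}.\tag{7}$$

*Concentration.* Let $\Omega=\{x\ge-1:f(x)\ge e^{-\nu}\}$. Log-concavity and $f(0)=1$ give $f(x)^{1/2}\le f(x/2)$. The part of $I$ outside $\Omega$ is therefore at most
$$e^{-\nu/2}\int_{x\ge-1}f(x/2)\,dx\le e^{-\nu/2}2^KI\le2^{-b-3}I.$$
For $x\in\Omega$,
$$\sum_k\nu_k(1+x_k)+\sum_rN_r\bigl(\lambda_r-\log(1+\lambda_r)\bigr)\le3\nu K.$$
All terms are nonnegative, so $1+x_k\le6K$ and $1+\lambda_r\le6K$. In this range $\lambda-\log(1+\lambda)\ge\lambda^2/(12K)$. Thus $\|x\|^2\le36K^3+36K^2$, and in particular $\|x\|\le9K^2$.

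*Evaluation.* Choose $T$ for this norm by (4), and let
$$P=\{x\ge-1:|Tx|_\infty\le9K^2\}.$$
This polytope contains $\Omega$, has at most $3K$ facets, and satisfies $\|x\|\le C$ throughout.

Let $q$ be the Taylor polynomial of $f$ at zero, of degree $n$. Cauchy's estimate for $\zeta\mapsto f(\zeta x)$ on $|\zeta|=2$, together with (6), gives $|f-q|\le e^{C\nu}2^{-n}$ on $P$. By (7), $\operatorname{vol}P\le e^{C\nu}I$. A degree $n=Cb$ therefore ensures
$$\Bigl|\int_Pq-I\Bigr|\le2^{-b-2}I.$$

We obtain $q$ by $R+1$ multiplications of the kind in Lemma 2. Next, triangulate $P$ into at most $C$ simplices. Each is mapped to the standard simplex by at most $C$ substitutions, after which Dirichlet's formula integrates each monomial exactly. This takes $Cb^K(b+L)^c$ bit operations.

The logarithm of the prefactor in (5) is computed in polynomial time, using Stirling's series for large factorials. ∎

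### 3.3 Models with few classes

When $K$ is large, we express $G$ as one value of a density in dimension $R$. This is the exponential-variable representation that Barvinok and Hartigan [BH10] use for volumes. The following theorem evaluates such densities.

**Theorem 2.** *Let $v_1,v_2,\dots$ be finitely many rational vectors spanning $\mathbb R^H$, listed with multiplicities in binary. Let $W=\sum_jv_jY_j$, where the $Y_j$ are independent unit exponentials. Denote its mean, covariance and density by $\mu$, $\Sigma$ and $p$. If $a$ is rational and*
$$(a-\mu)^T\Sigma^{-1}(a-\mu)\le1/400,$$
*then $p(a)$ can be computed deterministically to $b$ bits in $Cb^H(b+L)^c$ bit operations, where $L$ is the length of this input.*

*Proof of Theorem 1 for $H=R$.* Apply Lemma 1 with $\nu=1$, $n_r=N_r+1$ and $\tau=1/(40(N+R))$. Set
$$z_r=\frac{N_r+1}{\ell_r(\hat y)},\qquad\rho_k=\theta_k\cdot z=1-\frac{\nu_k}{\hat y_k}<1,\qquad a_r=z_r\sigma_r.$$
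Let $\gamma_r(s)=s^{N_r}e^{-s}/N_r!$ be the density of a sum $\Gamma_r$ of $N_r+1$ unit exponentials. Insert $\ell_r^{N_r}/N_r!=z_r^{-N_r}e^{z_r\ell_r}\gamma_r(z_r\ell_r)$ in (1), and substitute $Y_k=(1-\rho_k)y_k$. This gives
$$G=\frac{e^{\sigma\cdot z}}{\prod_rz_r^{N_r}\prod_k(1-\rho_k)}\;p(a),$$
where $p$ is the density of the vector with coordinates
$$W_r=\Gamma_r-\sum_k\frac{\theta_{kr}z_r}{1-\rho_k}Y_k,$$
and all variables on the right are independent. This vector has the form required by Theorem 2, with the $r$th unit vector repeated $N_r+1$ times. In particular $\Sigma\succeq I$. Moreover,
$$|\mu_r-a_r|=z_r\Bigl|\sum_k\theta_{kr}\hat y_k(1-1/\nu_k)\Bigr|\le2\tau(N_r+1).$$
Hence $|\mu-a|\le1/20$, and Theorem 2 applies. ∎

### 3.4 Proof of Theorem 2

Translate $W$ and $a$ so that $W=\sum_jv_j(Y_j-1)$. By (4), a rational change of coordinates gives $I\preceq\Sigma\preceq4I$.

The density $p$ is log-concave. An isotropic log-concave density on $\mathbb R^H$ is at most $2^{8H}H^{H/2}$ everywhere, and at least $2^{-8H}$ on the ball of radius $1/9$ [LV07, Theorem 5.14]. Its logarithm is concave and bounded on that ball, and hence $C$-Lipschitz on the ball of radius $1/10$. In isotropic coordinates, $a$ lies within $1/20$ of the origin. Therefore
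$$p(a)\ge1/C,\qquad|p(x)-p(a)|\le C|x-a|\quad\text{for all }x.\tag{8}$$
It now suffices to find $p(a)$ with additive error $C2^{-b}$, since $b$ can then be increased by a constant.

#### 3.4.1 Step 1: smoothing

Let $\delta=4^{-b}$ and $B=\kappa b$, where the integer $\kappa=\kappa(H)$ is fixed in Step 3. Add to the list $B$ copies of $\delta$ times each unit vector, and call the resulting multiset $\mathcal V$. For a multiset $\mathcal A$ of vectors, put
$$\varphi_{\mathcal A}(t)=\prod_{v\in\mathcal A}\frac{e^{-iv\cdot t}}{1-iv\cdot t},\qquad\text{and let}\qquad\psi(t)=\prod_{r=1}^H\frac1{1+\delta^2t_r^2}.$$
Then $\psi\varphi_{\mathcal V}$ is the characteristic function of $W+Z$, where $Z$ is independent of $W$ and $\mathbb E|Z|^2=H(B+2)\delta^2$. By (8), its density $\tilde p$ satisfies
$$|\tilde p(x)-p(a)|\le C\bigl(|x-a|+2^{-b}\bigr).\tag{9}$$
Also $\int\psi=(\pi/\delta)^H$. A uniform approximation of $\varphi_{\mathcal V}$ will therefore give one of $\tilde p$.

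#### 3.4.2 Step 2: extracting the dominant vectors

A basis drawn from a multiset is a *barycentric spanner* if every vector of the multiset has coefficients in $[-2,2]$ in that basis [AK08]. To find one, start from any basis and exchange a vector whenever a coefficient exceeds two in modulus. Each exchange at least doubles the modulus of the determinant, so there are at most $C(b+L)^c$ exchanges.

Remove successively from $\mathcal V$ spanners $\mathcal B_1,\dots,\mathcal B_B$, each chosen for the multiset that remains at that point. The copies added in Step 1 ensure that this multiset spans $\mathbb R^H$ in every round. The procedure resembles the repeated removal of spanning forests in [NI92].

Let $\mathcal C$ consist of the $HB$ removed vectors, and $\mathcal D$ of all the others. On $\mathbb C^H$ define
$$\|t\|^2=\sum_{v\in\mathcal B_B}|v\cdot t|^2+\frac1B\sum_{v\in\mathcal D}|v\cdot t|^2,\qquad r_0=\frac1{4H}.$$
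The spanner property and Cauchy–Schwarz give
$$|v\cdot t|\le2\sqrt H\,\|t\|\quad(v\in\mathcal D),\qquad\sum_{v\in\mathcal B_B}|v\cdot t|^2\le4H^2\sum_{v\in\mathcal B_j}|v\cdot t|^2\quad(j\le B).\tag{10}$$

These inequalities have two consequences. First, $|w+\log(1-w)|\le|w|^2$ for $|w|\le1/2$. Hence $\varphi_{\mathcal D}$ is holomorphic on the complex ball $\|t\|\le r_0$, where
$$|\varphi_{\mathcal D}(t)|\le e^{B\|t\|^2}\le e^{B/16}.\tag{11}$$

Second, for real $t$ we have $|\varphi_{\mathcal V}(t)|^{-2}=\prod_{v\in\mathcal V}(1+(v\cdot t)^2)$. Suppose $\|t\|\le r_0$, and write $\beta=\sum_{v\in\mathcal B_B}(v\cdot t)^2$. By (10), each spanner contributes to this product at least
$$1+\frac{\beta}{4H^2}\ge e^{\beta/(8H^2)}.$$
The vectors of $\mathcal D$ contribute at least $\exp\bigl(\frac12\sum_{v\in\mathcal D}(v\cdot t)^2\bigr)$. Since the product increases along rays,
$$|\varphi_{\mathcal V}(t)|\le\exp\Bigl(-\frac{B\min(\|t\|,r_0)^2}{16H^2}\Bigr),\qquad t\in\mathbb R^H.\tag{12}$$
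Thus the full transform is negligible outside a region where the factors in $\mathcal D$ can be expanded in a Taylor series.

#### 3.4.3 Step 3: a rational approximation

Let $q$ be the Taylor polynomial of $\varphi_{\mathcal D}$ of degree $B$. By (11), the homogeneous part of degree $j$ of $\varphi_{\mathcal D}$ has modulus at most $e^{B/16}(\|t\|/r_0)^j$. Summing,
$$\begin{aligned}|\varphi_{\mathcal D}(t)-q(t)|&\le e^{B/16}2^{-B}&&\text{if }\|t\|\le r_0/2,\\ |q(t)|&\le2e^{B/16}(2\|t\|/r_0)^B&&\text{if }\|t\|\ge r_0/2.\end{aligned}\tag{13}$$

We suppress the growth of $q$ with the rational cutoff
$$\chi_0(w)=(1+w^2)^{-B}\sum_{j\le B/2}\binom Bjw^{2j}.$$
For real $w$, the binomial theorem gives $0\le\chi_0\le1$, as well as
$$1-\chi_0(w)\le(2|w|)^B\quad(|w|\le1),\qquad\chi_0(w)\le(2/|w|)^B\quad(|w|\ge1).$$
Using (4), choose rational vectors $u_1,\dots,u_H$ such that, for real $t$,
$$8\|t\|/r_0\le\max_j|u_j\cdot t|\le C\|t\|.$$
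Put $\chi(t)=\prod_j\chi_0(u_j\cdot t)$.

If $\|t\|\ge r_0/2$, then $\chi(t)\le(r_0/(4\|t\|))^B\le2^{-B}$. Combining this with (13) and $|\varphi_{\mathcal D}|\le1$ gives
$$|(\varphi_{\mathcal D}-q)\chi|\le3e^{B/16}2^{-B}\quad\text{on }\mathbb R^H.$$
Next consider $\varphi_{\mathcal V}(1-\chi)$. If $\max_j|u_j\cdot t|\le1/4$, then $1-\chi(t)\le H2^{-B}$. Otherwise $\|t\|\ge1/C$, and (12) applies. Altogether,
$$\sup_{t\in\mathbb R^H}|\varphi_{\mathcal V}-\varphi_{\mathcal C}\,q\,\chi|\le Ce^{-B/C},\tag{14}$$
with constants independent of $\kappa$.

Fix $\kappa$ so that the exponential in (14) is at most $2^{-b}\delta^H$. The inverse Fourier transform of $\psi\varphi_{\mathcal C}q\chi$ then differs from $\tilde p$ by at most $C2^{-b}$ everywhere. With $s=it$ and $v_*=\sum_{v\in\mathcal C}v$, this function has the form
$$\psi\,\varphi_{\mathcal C}\,q\,\chi=\frac{e^{-v_*\cdot s}A(s)}{\prod_{j=1}^m(1-w_j\cdot s)},\qquad m=3HB+2H.\tag{15}$$
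Here the $w_j$ are rational vectors spanning $\mathbb R^H$, and $A$ is a polynomial with rational coefficients of degree at most $(H+1)B$. Neither $m$ nor this degree depends on the number of original vectors.

#### 3.4.4 Final expression

We invert (15) with a residue formula of a known type [BV99, LZ01]. In one dimension it is a divided-difference formula, like that for the single-class normalizing constant [Cas17, Appendix A]. Call $J\subseteq\{1,\dots,m\}$ a *basis* if $w_J=(w_j)_{j\in J}$ is a basis of $\mathbb R^H$.

**Lemma 3.** *Let $d_j(s)=\omega_j-w_j\cdot s$ with $\omega_j>0$, and let $A$ be a polynomial such that $A(it)/\prod_jd_j(it)$ is integrable. For each basis $J$, let $s_J$ be the common zero of $(d_j)_{j\in J}$, and suppose $d_j(s_J)\ne0$ for all $j\notin J$. If $x$ lies in no proper subspace spanned by some of the $w_j$, then the inverse Fourier transform at $x$ is*
$$\sum_{J:\ x\in\operatorname{cone}(w_J)}\frac{A(s_J)\,e^{-s_J\cdot x}}{|\det w_J|\prod_{j\notin J}d_j(s_J)}.\tag{16}$$

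Take $\omega_j=1+\eta^j$ and $x=a+v_*+(\eta,\eta^2,\dots,\eta^H)$. Each nondegeneracy condition of the lemma then says that a nonzero polynomial in $\eta$ does not vanish. These polynomials have rational coefficients of length $C(b+L)^c$. By Cauchy's root bound, all the conditions hold for a suitable $\eta=2^{-C(b+L)^c}$.

For imaginary $s$, replacing each constant $1$ by $\omega_j$ multiplies (15) by a factor within $m\eta$ of one. By (14), the modulus of (15) is at most $C\psi$. Its inverse transform therefore changes by at most $Cm\eta\delta^{-H}$, which we make smaller than $2^{-b}$. By (9), the sum (16) is within $C2^{-b}$ of $p(a)$.

It remains to bound the cost. Lemma 2 constructs $A$ with one multiplication for each distinct vector of $\mathcal D$, and $H$ more for the cutoff. Multiplicities enter only through univariate series, which are computed to order $B$ in polynomial time.

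Evaluating $A$ separately at every $s_J$ would cost $b^{2H}$. Instead, we restrict it successively to the hyperplanes $d_{j_1}=0,d_{j_2}=0,\dots$, sharing the work between bases with a common prefix. At depth $i$ there are at most $m^i$ restrictions. Each comes from a polynomial in $H-i+1$ variables, at cost $Cb^{H-i+2}$ by Lemma 2. All values $A(s_J)$ are thus found in $Cb^{H+2}$ arithmetic operations.

Each term of (16) is a rational number of length $C(b+L)^c$ times an exponential in $(0,1]$. It can be computed within $2^{-b}m^{-H}$ in $C(b+L)^c$ bit operations. This proves Theorem 2, and with it Theorem 1. ∎

### 3.5 Extensions

**Corollary 1.** *The bound of Theorem 1 also holds for computing to $b$ bits any nonzero state probability, throughput or mean queue length.*

*Proof.* A state probability is an explicit product divided by $G$. Write $\mathbf N-1_r$ for the population with one class-$r$ job removed, dropping the class if it becomes empty. The throughput is $X_r=G(\mathbf N-1_r)/G(\mathbf N)$. The mean class-$r$ queue length at single-server node $k$ is $\theta_{kr}G^{+k}(\mathbf N-1_r)/G(\mathbf N)$, where $G^{+k}$ has an extra copy of node $k$. At an infinite server it is $X_r$ times the demand. The extra node costs a factor $Cb$, which is absorbed in the bound. ∎

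**Corollary 2.** *Allow node $k$ to have rational load-dependent rates $0<\mu_k(1)\le\dots\le\mu_k(s_k)$, listed in the input and constant from $s_k$ onward. This includes multi-server nodes. With $S=1+\sum_k(s_k-1)$, the normalizing constant can be computed to $b$ bits in time $C_R(Sb)^R(b+L)^c$, where $C_R$ depends only on $R$.*

*Proof.* We factor out fixed-rate nodes, as in [CHO21]. In (2), node $k$ now contributes $\sum_nw_nx^n$, where $x=\theta_k\cdot z$ and $w_n=1/(\mu_k(1)\cdots\mu_k(n))$. With $\mu_k(0)=0$,
$$\sum_{n\ge0}w_nx^n=\frac1{1-x/\mu_k(s_k)}\sum_{n<s_k}w_n\Bigl(1-\frac{\mu_k(n)}{\mu_k(s_k)}\Bigr)x^n.$$
The product of the numerators has degree less than $S$ and nonnegative coefficients, which Lemma 2 computes. Hence $G$ is a nonnegative combination of at most $S^R$ fixed-rate constants. Compute each to $b+1$ bits. ∎

## 4 Lower bounds

### 4.1 Optimality of the exponent

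SETH [IP01] states that for every $\varepsilon>0$ there is a clause width $w$ such that no deterministic algorithm decides $w$-SAT on $n$ variables in time $O(2^{(1-\varepsilon)n})$.

**Theorem 3.** *Assume SETH. There is an absolute constant $c$ with the following property. Fix $H\ge2$ and $\alpha,\gamma\ge0$. Consider either the networks with $R\le H$, or those with $K\le H$. If a deterministic algorithm computes $G$ on this family to $b$ bits in time $O(b^\alpha L^\gamma)$, or exactly in time $O(N^\alpha L^\gamma)$, then*
$$\alpha+2\gamma\ge H-c.$$
*This remains true for networks without infinite servers whose demands are positive integers bounded by a polynomial in $N$.*

In the hard instances, the larger of $K$ and $R$ grows with $N$. The theorem is therefore consistent with the efficiency of the method of moments when both are fixed.

### 4.2 Proof of Theorem 3

Let $h=H$ for the first family and $h=H-1$ for the second. Fix a clause width $w$ and an integer $g$. Constants hidden in $O(\cdot)$ may depend on all fixed parameters, but the exponents denoted by $c$ are absolute. Given a $w$-CNF formula on $n$ variables, put $M=2^{n/h}$.

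#### 4.2.1 Step 1: from clauses to a grid sum

Grouping variables is standard in SETH reductions [PW10], and encoding assignments by residues goes back to [SM73]. Here we combine them so that a linear form with small coefficients reads several groups at once.

Split the variables into $hg$ blocks, indexed by $(i,j)$ with $i\le h$ and $j\le g$, each of size at most $\beta=\lceil n/(hg)\rceil$. By Bertrand's postulate, we can assign them distinct primes $\pi_{ij}\in(2^\beta,2^{\beta+hg}]$. Let
$$P_i=\prod_j\pi_{ij}=O(M),\qquad\mathcal X=\prod_{i=1}^h\{1,\dots,P_i\}.$$
A point $x\in\mathcal X$ assigns to block $(i,j)$ the low-order bits of $x_i\bmod\pi_{ij}$. By the Chinese remainder theorem, every truth assignment arises in this way.

For each nonempty set $T$ of at most $w$ blocks, let $\pi_T$ be the product of their primes, and define
$$\lambda_T(x)=\sum_{(i,j)\in T}\frac{\pi_T}{\pi_{ij}}\,x_i.$$
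On $\mathcal X$, this form takes integer values in a range $\{1,\dots,V\}$ with $V=O(M^{1+w/g})$. Reduce it modulo $\pi_{ij}$ for some $(i,j)\in T$. Only one term survives, and its coefficient is invertible. Hence the value of $\lambda_T$ determines the assignment of every block in $T$.

Call $v\in\{1,\dots,V\}$ *bad for $T$* if the assignment decoded from it falsifies a clause supported on those blocks. Set
$$F(x)=\prod_T\ \prod_{v\text{ bad for }T}(\lambda_T(x)-v)^2,\qquad S=\sum_{x\in\mathcal X}F(x).$$
Then $S=0$ if the formula is unsatisfiable, and $S\ge1$ otherwise.

There are $O(1)$ sets $T$. We can thus choose an integer $D=\Theta(M^{1+w/g})$ that bounds every $P_i$, the number of affine factors of $F$, and the moduli of their coefficients. The list of factors is built in time $O(D^c)$. We never expand their product.

#### 4.2.2 Step 2: networks with complex demands

Let $s_{ij}=\sum_{a=1}^{P_i}a^j$ for $0\le j\le D$.

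*Few classes.* Put $q_i(z)=\sum_{j=0}^Ds_{ij}z^{D-j}$. Then $[z^D]\,z^jq_i(z)=s_{ij}$, so
$$S=[z_1^D\cdots z_h^D]\;F(z)\prod_iq_i(z_i).\tag{17}$$
The polynomial on the right has a nonzero constant term $a_0$. Over $\mathbb C$ it factors as $a_0\prod_k(1-\theta_k\cdot z)$, with $O(D)$ factors.

Consider the network with $h$ classes of $D$ jobs each, and $m$ copies of each node $\theta_k$. By (2), its constant is
$$G^{(m)}=[z_1^D\cdots z_h^D]\prod_k(1-\theta_k\cdot z)^{-m}.$$
The binomial series shows that this is a polynomial in $m$ of degree at most $N=hD$. Therefore $S=a_0G^{(-1)}$ follows by interpolation from $G^{(1)},\dots,G^{(N+1)}$. These networks have $H$ classes and $O(D^2)$ nodes.

*Few nodes.* This time let $q_i$ be the polynomial of degree at most $D$ with
$$\int_0^\infty q_i(y)\,y^je^{-y}\,dy=s_{ij},\qquad0\le j\le D.$$
It exists and is computable in time $O(D^c)$, because the moment matrix $((j+j')!)$ is positive definite. Then
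$$S=\int_{\mathbb R_+^h}e^{-\sum_iy_i}F(y)\prod_iq_i(y_i)\,dy.\tag{18}$$
Factor the $q_i$ over $\mathbb C$, and regard each affine factor as a class with one job. Pad with factors equal to one, so that $N=(h+1)D$. By (1), $S$ is a known multiple of the constant of a network with $h$ single servers and an infinite server.

To remove the infinite server, write this constant as $\sum_jG_j$, where $G_j$ is homogeneous of degree $j$ in $\sigma$. Replacing the infinite server by a single server with demands $u\sigma_r$ gives, by (1), the constant $\sum_jj!\,G_ju^j$. Interpolation at $u=0,\dots,N$ recovers every $G_j$. These networks have $H$ nodes and $O(D)$ classes.

*Rounding the roots.* Expressions (17) and (18) are multilinear in the $q_i$. The coefficients of $F$ and of the $q_i$, and the moments involved, have modulus $2^{O(D^c)}$. Approximating the coefficients of the $q_i$ within $2^{-O(D^c)}$, with a sufficiently large constant, therefore changes $S$ by less than $1/3$.

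The roots of a rational polynomial can be approximated deterministically in time polynomial in its degree, its coefficient length and the number of bits required [Pan02]. We apply this to $q_i$, or to its reversal in the first case. We may thus take all demands to have rational real and imaginary parts, with a common denominator and of length $O(D^c)$.

#### 4.2.3 Step 3: small positive demands

None of the remaining networks has an infinite server. By (2), $G$ is then a homogeneous polynomial of degree $N$ in the demands, with integer coefficients. By (3),
$$|G|\le\bigl((N+K)\max_{k,r}|\theta_{kr}|\bigr)^N.\tag{19}$$

Clear denominators, so that the demand matrix is $\theta'+i\theta''$ with $\theta',\theta''$ integral. The constant for $\theta'+u\theta''$ is a polynomial in $u$ of degree at most $N$. It therefore suffices to compute it for $u=0,\dots,N$.

We remove negative demands by modular reduction, as Valiant does for the permanent [Val79]. By (19), each required value is an integer of length $O(D^c)$. It is determined by its residues modulo the primes $p\le O(D^c)$. For each such prime, replace every demand by its representative in $\{1,\dots,p\}$. This gives a valid queueing network whose constant has the required residue.

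By (19) again, that constant is a positive integer of length $O(D\log D)$. It can be recovered exactly from an approximation to $b=O(D\log D)$ bits.

#### 4.2.4 Final bound

We have decided satisfiability with $O(D^c)$ work and $O(D^c)$ calls to the assumed algorithm. Each call has
$$N=\Theta(D),\qquad b=O(D\log D),\qquad L=O(D^2\log D),$$
and positive integer demands of size $O(D^c)$. After enlarging $c$ to absorb logarithms, the total time is
$$O(D^{\alpha+2\gamma+c})=O\bigl(2^{(1+w/g)(\alpha+2\gamma+c)n/h}\bigr).$$

Suppose $(\alpha+2\gamma+c)/h=1-2\varepsilon$ with $\varepsilon>0$. For each $w$, take $g\ge w/\varepsilon$. The time is then $O(2^{(1-\varepsilon)n})$, with $\varepsilon$ independent of $w$, which contradicts SETH. Hence $\alpha+2\gamma+c\ge h\ge H-1$. ∎

### 4.3 Extensions

The next corollary covers mean-value analysis, which does not form $G$.

**Corollary 3.** *Under SETH, the bound $\alpha+2\gamma\ge H-c$ also holds for algorithms that compute class throughputs on all networks with $R\le H$, or on all networks with $K\le H$.*

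*Proof.* Add the jobs one at a time. The $N$ corresponding throughputs have product $1/G$, so it suffices to compute each to $b+\lceil\log_2N\rceil$ bits. ∎

Both bounds also hold for volumes.

**Corollary 4.** *Let $P=\{x\in\mathbb R_+^n:Ax=a\}$ be bounded and contain a strictly positive point, where $A$ and $a$ are rational and $A$ has $H$ independent rows. Its $(n-H)$-dimensional volume can be computed deterministically to $b$ bits in time $Cb^H(b+L)^c$. Under SETH, a deterministic algorithm with time $O(b^\alpha L^\gamma)$ on these polytopes must have $\alpha+2\gamma\ge H-c$.*

*Proof.* Let $\rho=A^T\lambda>0$, and let the $X_j$ be independent exponentials with rates $\rho_j$. Their joint density is constant on $P$. As in [BH10, BR21], the density of $AX$ at $a$ is therefore
$$p(a)=\frac{e^{-\lambda\cdot a}\prod_j\rho_j}{\sqrt{\det AA^T}}\operatorname{vol}P.$$
The logarithmic barrier $\lambda\cdot a-\sum_j\log\rho_j$ attains its minimum under the hypotheses on $P$. Its gradient is $a-\mu$ and its Hessian is $\Sigma$, where $\mu$ and $\Sigma$ are the mean and covariance of $AX$. The hypothesis of Theorem 2 thus asks for a point with Newton decrement at most $1/20$. Interior-point methods find a rational such point in polynomial time [NN94]. This proves the upper bound.

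For the lower bound, take a network with positive demands and $\sigma=0$, and let
$$P=\Bigl\{(u,x)\ge0:\ \sum_ku_k=1,\quad\sum_{j=0}^{N_r}x_{rj}=\ell_r(u)\ \ (r\le R)\Bigr\}.$$
This system has $R+1$ equations. Integrating out $x$ and using (3) gives
$$G=\frac{(N+K-1)!\,\operatorname{vol}P}{\sqrt{\det AA^T}}.$$
For the few-class instances of §4.2, the description of $P$ still has length $O(D^2\log D)$. The argument of §4.2.4 applies with $h=H-1$. ∎

## 5 Conclusion

For closed networks of fixed-rate single servers and infinite servers, $b$ bits of the normalizing constant cost $b^{\min(K,R)}$ times a polynomial of fixed degree and a factor depending only on $\min(K,R)$. Populations enter only through their binary length. Under SETH, this exponent is optimal up to an additive constant among algorithms of bounded degree in the input length, and so are the exponents of the classical exact methods.

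These are complexity results. The factor depending on $\min(K,R)$ is large, and we have not implemented the algorithm. Reducing that factor, closing the additive gap in the exponent, and treating multi-server networks with few nodes and many classes are left open.

## A Stationary point

We prove Lemma 1. Let $n=\sum_rn_r$ and
$$\Phi(y)=\sum_ky_k-\nu\sum_k\log y_k-\sum_rn_r\log\ell_r(y).$$
This function is strictly convex on the open orthant, and tends to infinity at its boundary and at infinity. Regard the numbers $\nu_k$ of the lemma as functions of $y$. The unique minimizer satisfies $\nu_k(y)=\nu$ for all $k$. Since $0\le\theta_{kr}y_k/\ell_r(y)\le1$, it lies in the box $[\nu,\nu+n]^K$.

On this box,
$$\nabla^2\Phi\succeq\nu(\nu+n)^{-2}I,\qquad|\partial_k\Phi|\le n+2,\qquad|\partial_j\nu_k|\le1+2n.$$
A point of the box whose value is within $\varepsilon$ of the minimum therefore satisfies
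$$|\nu_k-\nu|\le(1+2n)(\nu+n)\sqrt{2K\varepsilon}.$$
The ellipsoid method finds a rational such point in time polynomial in the input length and $\log(1/\varepsilon)$ [GLS88, §4.3]. ∎

## B Polynomial arithmetic

We prove Lemma 2. The polynomial has at most $(n+1)^d$ coefficients, so multiplying it by an affine form takes $Cn^d$ operations. By Horner's rule, either operation of the lemma consists of $O(n)$ such multiplications and additions.

For the lengths, keep a common denominator. Each operation multiplies this denominator, and a bound on the sum of the moduli of the numerators, by integers of polynomial length. Lengths therefore grow additively. ∎

## C Partial fractions

We prove Lemma 3. Let $J$ be a basis and $j\notin J$. The form $d_j-d_j(s_J)$ is a linear combination of $(d_i)_{i\in J}$. Since $d_j(s_J)\ne0$, the constant $1$ is a linear combination of these $H+1$ forms.

Multiplying by this identity splits any fraction whose denominator properly contains a basis into fractions with fewer factors. If the denominator is exactly a basis $J$, expand the numerator in the coordinates $(d_j)_{j\in J}$. Every nonconstant monomial then cancels a factor. Repeating these steps gives
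$$\frac A{\prod_jd_j}=\sum_{J\text{ basis}}\frac{a_J}{\prod_{j\in J}d_j}+E.$$
Here the $a_J$ are constants, and $E$ is a sum of fractions whose denominator vectors do not span $\mathbb R^H$.

Multiply by $\prod_{j\in J}d_j$ and let $s\to s_J$. Every other denominator omits a factor from $J$, so
$$a_J=\frac{A(s_J)}{\prod_{j\notin J}d_j(s_J)}.$$

Use the Fourier transform $\int e^{it\cdot x}f(x)\,dx$. The substitution $x=\sum_{j\in J}y_jw_j$ shows that $\prod_{j\in J}d_j(it)^{-1}$ is the transform of
$$|\det w_J|^{-1}e^{-s_J\cdot x}\,\mathbf 1\{x\in\operatorname{cone}(w_J)\}.$$
Likewise, each term of $E$ is the transform of a combination of derivatives of a finite measure carried by a proper subspace spanned by some of the $w_j$. Outside these subspaces, (16) therefore holds as an identity of distributions. Both sides are continuous there, so it holds pointwise. ∎
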